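# A Note on the Arithmetic of the Zeros of Bootstrapped Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which resampling schemes reproduce the number of exact zeros of the empirical process. The answer turns out to be arithmetic. Consider randomly permuted real weights that satisfy the usual conditions for convergence to a Brownian bridge and whose mean absolute deviation stays away from zero. Without any lattice assumption, we find all limit laws of the number of zeros on the scale $n^{1/2}$. If such weights are also nonnegative, with variance tending to one, the bootstrap is consistent exactly when the span of the centred weights tends to one. The $m$ out of $n$ bootstrap is consistent exactly when $m$ eventually divides $n$, contrary to a remark of Helmers. These results are for continuous distributions. For an arbitrary distribution we give a necessary and sufficient condition for the consistency of Efron's bootstrap.

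**Résumé**

Nous étudions le nombre de zéros du processus empirique rééchantillonné. Sous des conditions de régularité sur les poids, nous déterminons toutes ses lois limites à l'échelle $n^{1/2}$. La convergence du bootstrap dépend de l'arithmétique des poids, de la taille du rééchantillon et de l'image de la fonction de répartition.

*AMS Subject Classification:* 62G09, 60J55, 60F17, 60G09.

*Keywords & Phrases:* weighted bootstrap, local time, zeros, sampling without replacement, inverse Littlewood–Offord problem.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, which is assumed continuous except in Theorem 3. Write $F_n$ for the empirical distribution function of the first $n$ observations, $X_{1:n}\le\dots\le X_{n:n}$ for their order statistics, and $F_n^*$ for the empirical distribution function of Efron's resample. Put
$$U_n=n^{1/2}(F_n-F),\qquad U_n^*=n^{1/2}(F_n^*-F_n).$$
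The local time $L(U_n)$ is $n^{-1/2}$ times the number of zeros of $U_n$, counted once for each positive value of $F$. We define $L(U_n^*)$ in the same way, with $F_n$ in place of $F$.

Let $B$ be a Brownian bridge and $L_t$ its local time at zero up to time $t$, so that $P(L_1>x)=e^{-x^2/2}$. DWASS (1961) proved that $L(U_n)\to_d L_1$, and strong approximations were given by RÉVÉSZ (1982) and KHOSHNEVISAN (1992). HELMERS (1994) proved that almost surely $L(U_n^*)\to_d L_1$. He observed that this does not follow easily from the general theory of the bootstrap. He also stated, in his Remark 3.1, that the resample size may be chosen freely.

The general theory covers a large class of exchangeable weights (MASON & NEWTON (1992), PRÆSTGAARD & WELLNER (1993)). The purpose of this note is to find out what these weights do to the zeros. Let $W_{n1},\ldots,W_{nn}$ be exchangeable, independent of the data, with sum $n$. Put $a_{ni}=W_{ni}-1$ and
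$$U_n^W(x)=n^{-1/2}\sum_{i=1}^n a_{ni}I(X_i\le x).$$
Given the data and the values of the weights, $S_k=n^{1/2}U_n^W(X_{k:n})$ is the sum of the first $k$ terms of a random ordering of the $a_{ni}$. As in Helmers's proof, we count one zero for each $k$ with $S_k=0$:
$$Z_n(t)=\#\{1\le k\le nt:\ S_k=0\},\qquad L(U_n^W)=n^{-1/2}Z_n(1).\tag{1.1}$$

We first regard the $a_{ni}$ as given real numbers with sum zero. We assume that
$$n^{-1}\sum_i a_{ni}^2\to c^2\in(0,\infty),\qquad n^{-1/2}\max_i|a_{ni}|\to0,\tag{1.2}$$
$$\liminf_{n\to\infty}\ n^{-1}\sum_i|a_{ni}|>0.\tag{1.3}$$
Condition (1.2) gives $n^{-1/2}S_{[n\cdot]}\to_d cB$ (BILLINGSLEY (1968), Theorem 24.1). Condition (1.3) then holds automatically if the squared weights are uniformly integrable.

Let $h>0$, let $r\ge0$ be an integer, and let $\mathcal J$ be a family of subsets of $\{1,\ldots,r\}$. We say that the array has *type* $(h,\mathcal J)$ if there are numbers $h_n\to h$ with the following two properties.

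(i) For large $n$, exactly $r$ of the $a_{ni}$, say $y_{n1},\ldots,y_{nr}$, lie outside $h_n\mathbb Z$, and $\sum_{j\in J}y_{nj}\in h_n\mathbb Z$ if and only if $J\in\mathcal J$.

(ii) For every prime $p$, the number of $a_{ni}$ outside $ph_n\mathbb Z$ tends to infinity.

Let $T_1,\ldots,T_r$ be uniform on $(0,1)$, independent of each other and of $B$, and put $J_u=\{j\le r:T_j\le u\}$.

**THEOREM 1.** *Assume (1.2) and (1.3), with $n$ running through any infinite set of integers.*

*(a) If the array has type $(h,\mathcal J)$, then in $D[0,1]^2$*
$$\Big(n^{-1/2}S_{[n\cdot]},\ n^{-1/2}Z_n(\cdot)\Big)\to_d\Big(cB,\ \frac hc\int_0^{\cdot}I(J_u\in\mathcal J)\,dL_u\Big).\tag{1.4}$$

*(b) If no subsequence of the array has a type, then $EL(U_n^W)\to0$.*

Thus (1.4) and the point mass at zero account for all limit laws. There are zeros on the scale $n^{1/2}$ only if all but boundedly many of the centred weights lie on a lattice. The exceptional weights switch the local time off and on.

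We now return to random weights. Define the *span* $s_n$ as the largest $s>0$ such that every $W_{ni}-1$ belongs to $s\mathbb Z$, and put $s_n=0$ if there is no such largest $s$. We say that (1.3) holds in probability if $n/\sum_i|a_{ni}|$ is bounded in probability.

**COROLLARY.** *Suppose that the weights are nonnegative, and that (1.2) with $c=1$ and (1.3) hold in probability. Then*
$$\limsup_{n\to\infty}P(L(U_n^W)\ge x)\le e^{-x^2/2},\qquad x>0,$$
*and $L(U_n^W)\to_d L_1$ if and only if $s_n\to1$ in probability.*

These laws do not depend on the data, so the statements also hold conditionally on them. Efron's weights satisfy the criterion, and so does half-sampling for even $n$. The Bayesian bootstrap does not. Neither do i.i.d. Poisson(1) weights divided by their mean: if their total before division is $m$, then $s_n=\gcd(m,n)/m$ with probability tending to one.

Next let $F_m^*$ be based on a resample of size $m$. Let $Z_{m,n}$ be the number of $k\in\{1,\ldots,n\}$ with $F_m^*(X_{k:n})=k/n$.

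**THEOREM 2.** *Let $m=m_n\to\infty$, and put $d=\gcd(m,n)$ and $\theta_n=d\,m^{-1/2}$.*

*(a) If $\theta_n\to0$, then $P(Z_{m,n}=1)\to1$.*

*(b) If $\theta_n\to\theta\in(0,\infty)$, then $Z_{m,n}-1$ converges in law to a mixed Poisson variable with random mean $\theta L_1$.*

*(c) If $\theta_n\to\infty$, then $Z_{m,n}/\theta_n\to_d L_1$.*

*Moreover, $m^{-1/2}Z_{m,n}\to_d L_1$ if and only if $m$ divides $n$ for all large $n$. When $m$ divides $n$, the variable $m^{-1/2}Z_{m,n}$ has exactly the law of $L(U_m)$.*

So Remark 3.1 of HELMERS (1994) is not correct as stated. For $m=n+1$ there is no interior zero at all, whereas for $m=n$ the bootstrap is exact.

Finally we remove the continuity of $F$. Let $K=F(\mathbb R)$, and let $|K|$ be its Lebesgue measure.

**THEOREM 3.** *For every $F$ we have, almost surely and conditionally on the data, $L(U_n^*)\to_d\int_K dL$. The statistic $L(U_n)$ has this same limit law if and only if*
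$$n^{-1}\#\{1\le k\le n:\ k/n\in K\}\to|K|.\tag{1.5}$$
*Condition (1.5) holds if $F$ has finitely many atoms. It fails for some $F$ whose atoms have arbitrarily small total mass.*

For the local time of a random walk with a fixed step law we refer to BORODIN (1986), and for its level crossings to MIJATOVIĆ & VYSOTSKY (2018). Strong approximations for a local time of a weighted bootstrap process were studied by ALVAREZ-ANDRADE & BOUZEBDA (2015). In Theorem 1 the steps change with $n$, and the lattice is a conclusion rather than a hypothesis. Property (ii) resembles the condition of PROKHOROV (1954) for the local limit theorem.

Part (b) is an inverse Littlewood–Offord statement. The general theorems of TAO & VU (2009) and NGUYEN & VU (2011) allow the number of exceptional terms to grow with $n$. Here two exceptional terms already change the limit (Remark 4.1), so we need a bounded number.

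Our proof borrows two ideas. One is the comparison of forward and backward martingales, as in LYONS & ZHENG (1988) and FÖLLMER, PROTTER & SHIRYAYEV (1995). The other is the addition of level sets of a characteristic function, as in HALÁSZ (1977). Theorems 2 and 3 rest on the moment computation of Dwass and Helmers.

## 2. PROOF OF THEOREM 1

After dividing by $c$ we may take $c=1$. We write $a_i$ for $a_{ni}$ and take $n$ large. Constants $C$ may depend on the array, and constants $C_\epsilon$ also on $\epsilon$. By (1.2) and (1.3) there is a $\kappa>0$ such that at least $\kappa n$ of the $a_i$ lie in
$$A=\{x:\ \kappa\le|x|\le1/\kappa\}.$$

Let $T_1,\ldots,T_n$ be independent uniform variables. Let $\xi_1,\ldots,\xi_n$ list the $a_i$ in increasing order of the $T_i$, so that $S_k=\xi_1+\dots+\xi_k$. Put
$$S(u)=\sum_i a_iI(T_i\le u),\qquad 0\le u\le1.$$

**LEMMA 1.** *For $0<k<n$ we have $\sup_xP(x\le S_k\le x+1)\le C\min(k,n-k)^{-1/2}$.*

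PROOF. Since $E(\xi_2\mid\xi_1)=-\xi_1/(n-1)$, we have $E|\xi_1-\xi_2|\ge E|\xi_1|$. The second moment of $\xi_1-\xi_2$ is bounded. Hence (1.3) gives $P(|\xi_1-\xi_2|\ge c_1)\ge c_1$ for some $c_1>0$.

Put $l=\min(k,n-k)$, and let $\nu$ be the number of $i\le l$ with $|\xi_i-\xi_{k+i}|\ge c_1$. Indicators belonging to different $i$ have covariance $O(1/n)$, so Chebyshev's inequality gives $P(\nu<c_1l/2)\le C/l$.

Condition on the unordered pairs $\{\xi_i,\xi_{k+i}\}$, $i\le l$, and on all other terms. Then $S_k$ is a constant plus $\sum_{i\le l}\pm\frac12|\xi_i-\xi_{k+i}|$, with independent fair signs. By the inequality of ERDŐS (1945), such a sum lies in a given unit interval with probability at most $C(\nu+1)^{-1/2}$. □

In particular, for $0<\epsilon<1/2$,
$$E\{Z_n(\epsilon)+Z_n(1)-Z_n(1-\epsilon)\}\le C(\epsilon n)^{1/2}+1.\tag{2.1}$$

**LEMMA 2.** *Suppose that exactly $\beta n$ of the $a_i$ equal $v$, and put $b_k=I(\xi_k=v)$. Let $g$ be a bounded function. Suppose that $Eg(S_{k-1})^2\le\gamma$ and $Eg(S_k)^2\le\gamma$ for all $k$ in some set of indices. Then, with sums over that set,*
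$$E\Big|\sum g(S_{k-1})(b_k-\beta)\Big|\le3(n\gamma)^{1/2},\qquad E\Big|\sum g(S_k)(b_k-\beta)\Big|\le3(n\gamma)^{1/2}.$$

PROOF. Put $\bar b_k=E(b_k\mid\xi_1,\ldots,\xi_{k-1})$. This is the average of $b_k,\ldots,b_n$, so $E(\bar b_k-\beta)^2\le(n-k+1)^{-1}$. The martingale sum $\sum g(S_{k-1})(b_k-\bar b_k)$ has second moment at most $n\gamma$. By the Cauchy–Schwarz inequality,
$$E\Big|\sum g(S_{k-1})(\bar b_k-\beta)\Big|\le\gamma^{1/2}\sum(n-k+1)^{-1/2}\le2(n\gamma)^{1/2}.$$
This proves the first bound. Since $S_k=-(\xi_{k+1}+\dots+\xi_n)$, the second follows by reversing the order of the terms. □

The next lemma replaces the equation $S_k=0$ by a congruence together with a condition on the scale $n^{1/2}$.

**LEMMA 3.** *Let $v=v_n\in A$ be positive, and suppose that at least $\beta_0n$ of the $a_i$ equal $v$, where $\beta_0>0$. Fix $0<\epsilon<t\le1-\epsilon$ and $0<\delta<1$, and put*
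$$\phi(x)=I(x\in v\mathbb Z,\ 0\le x\le\delta n^{1/2}).$$
*Then*
$$\limsup_{n\to\infty}E\Big|\frac{Z_n(t)-Z_n(\epsilon)}{n^{1/2}}-\frac v\delta\int_\epsilon^t\phi(S(u))\,du\Big|\le\frac{C_\epsilon\,\delta^{1/2}}{\beta_0}.\tag{2.2}$$

PROOF. Define
$$g(x)=\Big(1-\frac{x}{\delta n^{1/2}}\Big)\phi(x)I(x>0),\qquad f(x)=g(x+v)-g(x).$$
Then
$$f(x)=I(x=0)-\frac{v}{\delta n^{1/2}}\,\phi(x),\tag{2.3}$$
except at the largest point of the support of $\phi$, where the error is at most $v/(\delta n^{1/2})$.

With $b_k$ and $\beta$ as in Lemma 2, we have $f(S_{k-1})b_k=\{g(S_k)-g(S_{k-1})\}b_k$. Summing over $n\epsilon<k-1\le nt$ gives
$$\begin{aligned}\beta\sum f(S_{k-1})={}&\sum g(S_k)(b_k-\beta)-\sum g(S_{k-1})(b_k-\beta)\\&+\beta\sum\{g(S_k)-g(S_{k-1})\}-\sum f(S_{k-1})(b_k-\beta).\end{aligned}$$
The third sum on the right telescopes and is bounded by 1. For the indices concerned, Lemma 1 gives $Eg(S_k)^2\le C_\epsilon(\delta+n^{-1/2})$ and $Ef(S_k)^2=O(n^{-1/2})$. Applying Lemma 2 to the other three sums, we obtain
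$$\limsup_{n\to\infty}\ n^{-1/2}E\Big|\sum f(S_{k-1})\Big|\le C_\epsilon\delta^{1/2}/\beta_0.$$
By Lemma 1 again, the exceptional point in (2.3) contributes only $O(1)$ to the expected sum. This proves (2.2) with $n^{-1}\sum\phi(S_{k-1})$ in place of the integral.

Finally, $S(u)=S_k$ between the $k$th and $(k+1)$st order statistics of the $T_i$. The spacings are independent of $(\xi_1,\ldots,\xi_n)$. They have mean $1/(n+1)$ and variance $O(n^{-2})$, and they are negatively correlated. Since $0\le\phi\le1$, the difference between $n^{-1}\sum\phi(S_{k-1})$ and the integral therefore tends to zero in mean. □

For an integer $l$ put
$$\psi(l)=\sum_j\{1-\cos(2\pi la_j/v)\}.$$
The increment $S(u')-S(u)$ is a sum of independent variables, and $|1-\tau+\tau e^{ix}|^2=1-2\tau(1-\tau)(1-\cos x)$. Hence, with $\tau=|u'-u|$,
$$\big|E\exp\{2\pi il(S(u')-S(u))/v\}\big|\le\exp\{-\tau(1-\tau)\psi(l)\}.\tag{2.4}$$

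**Proof of (a).** Label the exceptional weights $a_1,\ldots,a_r$. The set $A\cap h_n\mathbb Z$ has boundedly many elements and contains at least $\kappa n-r$ of the $a_i$. It suffices to argue along a further subsequence of any given subsequence. So we may assume that Lemma 3 applies with $v=qh_n$ for a fixed integer $q\ge1$, after changing all signs if necessary.

By (i), $S(u)\in h_n\mathbb Z$ exactly when $J_u\in\mathcal J$. Therefore
$$\phi(S(u))=\frac{G_n(u)}q\sum_{l=0}^{q-1}e_l(u),\tag{2.5}$$
where
$$G_n(u)=I(J_u\in\mathcal J,\ 0\le S(u)\le\delta n^{1/2}),\qquad e_l(u)=\exp\{2\pi ilS(u)/v\}.$$

By (1.2) and the Glivenko–Cantelli theorem, $n^{-1/2}S(\cdot)$ and $n^{-1/2}S_{[n\cdot]}$ converge jointly to the same bridge $B$. Deleting the $r$ exceptional terms changes $S(\cdot)$ uniformly by $o(n^{1/2})$ and leaves a process independent of $T_1,\ldots,T_r$. So $B$ is independent of these variables in the limit. It follows that $G_n$ converges in law in $L^2[0,1]$, jointly with the path, to
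$$G(u)=I(J_u\in\mathcal J,\ 0\le B(u)\le\delta).$$

Let $0<l<q$, and choose a prime $p$ dividing $q/\gcd(l,q)$. Every weight in $h_n\mathbb Z\setminus ph_n\mathbb Z$ contributes at least $1-\cos(2\pi/q)$ to $\psi(l)$. Thus $\psi(l)\to\infty$ by (ii). From (2.4) we get $E|\int_s^te_l(u)\,du|^2\to0$ for all $s<t$.

The sequence $G_n$ is tight in $L^2[0,1]$. With probability close to one it can therefore be approximated by step functions on a fixed partition. Since $|e_l|=1$, we conclude that $\int_\epsilon^tG_ne_l\,du\to0$ in probability.

Only the term $l=0$ of (2.5) remains, and so
$$\frac v\delta\int_\epsilon^t\phi(S(u))\,du\to_d\frac h\delta\int_\epsilon^tG(u)\,du,$$
jointly with the path and for finitely many $t$. The function $I(J_u\in\mathcal J)$ has finitely many jumps, and the local time of $B$ is jointly continuous in time and level. Hence, as $\delta\downarrow0$, the right side tends almost surely to $h\int_\epsilon^tI(J_u\in\mathcal J)\,dL_u$.

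Now let $\delta\downarrow0$, using (2.2), and then $\epsilon\downarrow0$, using (2.1). By BILLINGSLEY (1968), Theorem 4.2, the finite-dimensional distributions of $n^{-1/2}Z_n(\cdot)$ converge as claimed, jointly with the path. Since $Z_n$ is nondecreasing and its limit is continuous, (1.4) follows.

**Proof of (b).** Suppose that $EZ_n(1)\ge\eta n^{1/2}$ along a subsequence, with $\eta>0$. We shall find a further subsequence that has a type. By (2.1) we can fix $\epsilon$ so that
$$E\{Z_n(1-\epsilon)-Z_n(\epsilon)\}\ge\tfrac12\eta n^{1/2}.\tag{2.6}$$

*First, some value in $A$ is frequent.* Let $\beta n$ be the largest multiplicity among the $a_i$ of a value in $A$, and let $n\epsilon<k-1\le n(1-\epsilon)$. Given $\xi_{k+1},\ldots,\xi_n$, the value of $S_k$ is known, and $\xi_k$ is a uniform choice among the other $k$ weights. So Lemma 1 gives
$$P(S_{k-1}=0,\ \xi_k\in A)=P(\xi_k=S_k\in A)\le\frac{\beta n}kP(S_k\in A)\le C_\epsilon\beta n^{-1/2}.$$
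By Chebyshev's inequality, $P(\xi_k\in A\mid\xi_1,\ldots,\xi_{k-1})\ge\kappa/2$ outside an event of probability at most $C_\epsilon/n$. Hence
$$P(S_{k-1}=0)\le C_\epsilon(\beta n^{-1/2}+n^{-1}).$$
Comparison with (2.6) shows that $\beta$ stays away from zero. Let $v\in A$ be a value of multiplicity $\beta n$. Changing signs if necessary, we take $v>0$.

*Next, almost all weights lie on a lattice.* Apply Lemma 3 with $t=1-\epsilon$ and a sufficiently small fixed $\delta$. By (2.6) there is a $\rho>0$, independent of $n$, such that
$$\int_0^1P(S(u)\in v\mathbb Z)\,du\ge2\rho.$$
We have $I(x\in v\mathbb Z)=\lim_NN^{-1}\sum_{l=1}^Ne^{2\pi ilx/v}$. Dominated convergence and (2.4) therefore give
$$2\rho\le\liminf_{N\to\infty}\frac1N\sum_{l=1}^N\int_0^1e^{-u(1-u)\psi(l)}\,du.$$
The last integral is at most $\min(1,4/\psi(l))$. So the set
$$H=\{l\in\mathbb Z:\ \psi(l)\le4/\rho\}$$
has lower density at least $\rho$ in the positive integers. It is symmetric and contains $0$. It generates a group $q\mathbb Z$ with $1\le q\le1/\rho$.

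Write an element of $q\mathbb Z$ as a sum of the least possible number $M$ of elements of $H$, with partial sums $x_0,\ldots,x_M$. By minimality the sets $x_0+H,\ x_3+H,\ x_6+H,\ldots$ are disjoint. Comparing densities gives $M\le3/\rho$.

Now $(2\psi(l))^{1/2}$ is the Euclidean norm of the vector $(1-e^{2\pi ila_j/v})_j$, so $\psi^{1/2}$ is subadditive. Consequently
$$\psi(ql)\le36\rho^{-3}\qquad\text{for every integer }l.$$
The average of $1-\cos(2\pi qla_j/v)$ over $l=1,\ldots,N$ tends to $1$ unless $a_j\in(v/q)\mathbb Z$. Thus at most $36\rho^{-3}$ of the $a_j$ lie outside $h_n\mathbb Z$, where $h_n=v/q\ge\kappa\rho$.

*Finally, we arrange (i) and (ii).* Suppose that for some prime $p$ the number of weights outside $ph_n\mathbb Z$ is bounded along a subsequence. Pass to that subsequence and replace $h_n$ by $ph_n$. This can happen only finitely often, because a lattice containing all but boundedly many weights meets $A$, and so has spacing at most $1/\kappa$. When the procedure stops, (ii) holds. Along a further subsequence $h_n$ converges and $r$ and $\mathcal J$ are constant. That subsequence has a type. □

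**Proof of the Corollary.** Consider first deterministic weights. Since $a_i\ge-1$ and $\sum a_i=0$, condition (1.3) puts a positive fraction of the $a_i$ in $[-1,0)$. Hence $s_n\le1$, and $h\le1$ in every type. It also follows that $s_n\to1$ if and only if the array has the type with $h=1$ and $r=0$.

For that type the limit of $L(U_n^W)$ is $L_1$. Every other limit in Theorem 1 is at most $L_1$, and is strictly smaller with positive probability. This is clear if $h<1$ or in case (b). If $r\ge1$, it holds because $\mathcal J$ contains no singleton.

Put $\varphi_n=E\exp\{-L(U_n^W)\}$ and $\varphi=Ee^{-L_1}$. Arguing along subsequences, we obtain the tail bound and the following two facts:
$$\liminf\varphi_n\ge\varphi,\qquad\quad \varphi_n\to\varphi\iff s_n\to1.$$

These conclusions hold for every sequence of nonnegative weights satisfying (1.2) with $c=1$ and (1.3). They are therefore uniform over all such weights that satisfy (1.2) with a given tolerance $\epsilon_n\to0$ and (1.3) with a given lower bound. Random weights belong to such a class with probability arbitrarily close to one.

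Conditioning on their values gives the tail bound and the sufficiency of $s_n\to1$. With $\varphi_n$ now a conditional expectation, it also gives $(\varphi-\varphi_n)^+\to0$ in probability. If $L(U_n^W)\to_dL_1$, then $E\varphi_n\to\varphi$. Hence $\varphi_n\to\varphi$ in probability, and so $s_n\to1$ in probability. □

## 3. PROOFS OF THEOREMS 2 AND 3

Let $\alpha_m$ be the empirical process of $m$ uniform variables. Its zeros are multiples of $1/m$. By the quantile transformation we may write
$$U_n=\alpha_n\circ F,\qquad m^{1/2}(F_m^*-F_n)=\alpha_m^*\circ F_n,\tag{3.1}$$
where $\alpha_m^*$ is a copy of $\alpha_m$ independent of the data (cf. SHORACK & WELLNER (1986), Chapter 23).

**LEMMA 4.** *Let $d$ divide $m$, let $m\to\infty$, and put $\theta_n=d\,m^{-1/2}$. For $D\subset\{1,\ldots,d-1\}$ let $N$ be the number of $j\in D$ with $\alpha_m(j/d)=0$. Then $EN\le C\theta_n$. If $d\to\infty$ and $d^{-1}\sum_{j\in D}\delta_{j/d}$ converges weakly to $w(t)\,dt$, then for every $r\ge1$*
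$$\theta_n^{-r}\,E\,N(N-1)\cdots(N-r+1)\to E\Big(\int_0^1w\,dL\Big)^r.\tag{3.2}$$

PROOF. Put $p_k=e^{-k}k^k/k!$, so that $p_k\sim(2\pi k)^{-1/2}$. Let $0=t_0<t_1<\dots<t_{r+1}=1$ be multiples of $1/d$. The multinomial formula gives
$$P(\alpha_m(t_1)=\dots=\alpha_m(t_r)=0)=p_m^{-1}\prod_{i=0}^rp_{m(t_{i+1}-t_i)}.$$
This is at most $C_rm^{-r/2}\prod(t_{i+1}-t_i)^{-1/2}$, and the case $r=1$ yields $EN\le C\theta_n$. When all gaps are at least $\epsilon$, the probability is uniformly asymptotic to $(2\pi m)^{-r/2}\prod(t_{i+1}-t_i)^{-1/2}$.

By the upper bound and comparison with beta integrals, the terms with some gap below $\epsilon$ have sum $O(\epsilon^{1/2}\theta_n^r)$. So the left side of (3.2) tends to
$$r!\,(2\pi)^{-r/2}\int_{0<t_1<\dots<t_r<1}\ \prod_{i=1}^rw(t_i)\prod_{i=0}^r(t_{i+1}-t_i)^{-1/2}\,dt_1\cdots dt_r.$$
This is Kac's formula for the right side of (3.2). □

Since $0\le w\le1$, the variable $\int w\,dL$ has a finite moment generating function everywhere. The same is true of a Poisson variable with random mean $\theta\int w\,dL$. Both laws are therefore determined by their moments.

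**Proof of Theorem 2.** The equation $F_m^*(X_{k:n})=k/n$ requires $mk/n$ to be an integer, that is, $k/n$ to be a multiple of $1/d$. By (3.1), $Z_{m,n}$ is distributed as $1+N$ with $D=\{1,\ldots,d-1\}$.

Part (a) follows from $EN\le C\theta_n$. In (b) and (c) we have $d\to\infty$, and (3.2) applies with $w=1$. In (b) it gives convergence of the factorial moments to those of the stated mixed Poisson law. In (c) it gives convergence of the moments of $Z_{m,n}/\theta_n$ to those of $L_1$.

If $m$ divides $n$, then $d=m$ and all zeros of $\alpha_m^*$ in $(0,1]$ are counted. This proves the assertion about the exact law, and with it the sufficiency of divisibility. Otherwise $d/m\le1/2$. Along a subsequence on which $d/m\to h\le1/2$ we get $m^{-1/2}Z_{m,n}\to_dhL_1$. This follows from (c) if $h>0$, and from the bound on $EN$ if $h=0$. □

**Proof of Theorem 3.** We use Lemma 4 with $d=m=n$. By (3.1), the set $D$ for $U_n^*$ consists of those $k<n$ for which $k/n$ is a positive value of $F_n$. Apart from one term, the corresponding measure is $n^{-1}\sum\delta_{F_n(x)}$, summed over the distinct observed values $x$.

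Almost surely only $o(n)$ distinct atoms of $F$ are observed. To see this, set aside finitely many atoms and apply the strong law to the remaining ones. The observations that are not atoms are almost surely distinct.

By the strong law and the Glivenko–Cantelli theorem, the measure therefore converges almost surely to the law of $F(X_1)$ restricted to the event that $X_1$ is not an atom. This is Lebesgue measure on $K$. So (3.2) holds with $w=I_K$, which proves the first assertion.

For $U_n$ we take $D=\{0<k<n:\ k/n\in K\}$. The closure of $K$ differs from $K$ by a countable set. Hence every weak limit point of the corresponding measures has a density $w\le I_K$. Along the associated subsequence, $L(U_n)\to_d\int w\,dL$. Since
$$E\int w\,dL=\int_0^1w(t)\{2\pi t(1-t)\}^{-1/2}\,dt,$$
this limit has the law of $\int_KdL$ if and only if $\int w=|K|$. That gives the criterion (1.5).

If $F$ has finitely many atoms, then $K$ is a finite union of intervals and points, and (1.5) holds. For the counterexample, remove from $[0,1]$ open subintervals of $(0,1)$ that cover all rationals in $(0,1)$ and have total length less than $\epsilon<1$. Call the remaining closed set $K$, and put $F(x)=\max(K\cap[0,x])$ for $0\le x\le1$. This distribution function has range $K$, and its atoms have total mass less than $\epsilon$. The left side of (1.5) equals $1/n$, so (1.5) fails. □

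## 4. CONCLUDING REMARKS

The bootstrap of the empirical process is insensitive to small changes in the weights. The bootstrap of its zeros is not, as the following example shows.

**REMARK 4.1.** Among Efron's weights choose two that equal $1$, and replace them by $1\pm\epsilon_n$, where $0<\epsilon_n<1$ is as small as we please. The bootstrapped process moves by at most $\epsilon_nn^{-1/2}$. But now $h=1$, $r=2$ and $\mathcal J=\{\emptyset,\{1,2\}\}$, so the local time converges to
$$L_{\min(T_1,T_2)}+L_1-L_{\max(T_1,T_2)}.$$
This variable has mean $\frac34EL_1$. Thus no argument based only on weak convergence of the bootstrapped process can prove Helmers's theorem.

**REMARK 4.2.** Every type with $h\le1$ occurs for nonnegative weights with $c=1$. Each possible family $\mathcal J$ has the form $\{J:\sum_{j\in J}y_j\in\mathbb Z\}$, for numbers $y_1,\ldots,y_r\in(0,1)$ with an integer sum $y$. Fix an integer $l>h^{-2}$ and put $k=[n/(l(l+1)h^2)]$. Take $k$ of the $a_{ni}$ equal to $lh$ and $lk+y$ of them equal to $-h$. Add the values $hy_1,\ldots,hy_r$, and let the rest be zero.

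Helmers noted that the many ties in a resample do not affect his result. They do matter if the bootstrap is iterated.

**REMARK 4.3.** Let $F$ be continuous. Resample once more, from $F_n^*$, and count zeros once for each positive value of $F_n^*$. The proportion of the first $nt$ order statistics that occur in the first resample tends in probability to $1-e^{-1}$. So Lemma 4 applies with $w=1-e^{-1}$, and the conditional law of the second-level local time converges in probability to that of $(1-e^{-1})L_1$. The first level is exact, yet the second is inconsistent.

**REMARK 4.4.** Condition (1.3) is used in our proof to produce a frequent weight. It excludes, for instance, resampling with $m=o(n)$, which Theorem 2 treats separately. We have not determined whether it can be dropped from the Corollary.
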